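# Sharp limits on the hierarchy of maximum entropy interactions across bin sizes in weakly coupled neuronal networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Bi, Zhou and Cai found a dynamical state of neurons with coupling strength $\delta$ in which the $k$th order maximum entropy interactions are $O(\delta^{k-1})$ and the pairwise model misses a fraction $O(\delta^2)$ of the multi-information. We ask how much another state can improve on these rates if it must do so at every bin size. We consider a fixed number $n\ge3$ of neurons whose intensities are a common constant plus arbitrary $O(\delta)$ functionals of the spike history, with memory time at most $\theta$ mean interspike intervals. Pair correlations are assumed to stay positive and at least of order $\delta$ in long bins. For $\theta<1$, we prove that the smallest possible missed fraction, maximized over bin sizes, has exact order $\delta^{(2+\theta)/(1-\theta)}$. Among hierarchies that improve on $\delta^{k-1}$ by a power of $\delta$ at every order $k\ge3$, the steepest is $\delta^{1+(k-2)/(1-\theta)}$. If the intensities are analytic in $\delta$, the rate $\delta^2$ cannot be improved at all. The condition $\theta<1$ is sharp: at $\theta=1$ we construct a network that is exactly pairwise at every bin size.

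## 1. Introduction

The activity of a neuronal population is often summarized by dividing time into bins and recording which neurons fire in each bin. The second order maximum entropy (MaxEnt) model describes these binary patterns using only firing probabilities and pair correlations, and it is accurate for small groups of retinal cells [12, 13]. Its accuracy is measured by the fraction $f_I$ of the multi-information that it captures.

Xu, Bi, Zhou and Cai [14] proposed a dynamical explanation. If the increments of a neuron's conditional firing probability caused by other neurons have size $\delta$ and add linearly, then the $k$th order interactions are $O(\delta^{k-1})$ and $1-f_I=O(\delta^2)$. In their simulations the pairwise model works over a wide range of bin sizes. Such robustness matters, because the bin size is chosen by the observer and not by the network.

Several other studies bear on this question. Roudi, Nirenberg and Latham [8] showed that $1-f_I$ generically vanishes linearly as the bin shrinks. Departures from the pairwise model have been computed for common input [7] and for small circuits [2]. Xu, Zhou and Cai [15] gave conditions under which sparse connectivity makes many interactions vanish. Cessac, Le Ny and Löcherbach [3] showed that binning creates long temporal memory, and Dehghani [4] discusses how coarse-graining can change the order at which a dependence appears. We know of no earlier result that bounds how well an arbitrary dynamical mechanism can do across bin sizes. At a single bin size no such bound exists, since the distribution there may be exactly pairwise.

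In this work, we find the optimal rates for weak perturbations of $n\ge3$ Poisson neurons of equal rate. The perturbation may be any nonlinear functional of the spike history that has size $O(\delta)$ and forgets the past like $e^{-t/\theta}$. We require the pair correlations to remain positive and at least of order $\delta$ in long bins (Definition 2.1). For fixed $n$ and $\delta\to0$, we prove

$$
\inf_{\text{networks}}\ \sup_{T>0}\,\bigl(1-f_I(T)\bigr)\ \begin{cases}\asymp\delta^{(2+\theta)/(1-\theta)},&0<\theta<1,\\ =0,&\theta\ge1,\end{cases}\tag{1.1}
$$

where $T$ is the bin size and time is measured in mean interspike intervals. For $\theta<1$, the ratio $\delta$ between successive orders in [14] can be improved to $\delta^{1/(1-\theta)}$ and no further. The longest range $(0,T]$ of bin sizes on which a network can be exactly pairwise has $T=\frac{\theta}{1-\theta}\log\frac1\delta+O(1)$.

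The threshold comes from a conflict between two decay rates. With memory $\theta$, the logarithm of the probability that a set of neurons stays silent for a time $T$ is affine in $T$, up to a term of order $\delta e^{-T/\theta}$. A pairwise distribution requires a non-affine term of order $\delta^2e^{-T}$. When $\theta<1$, the dynamics eventually cannot supply it.

We also identify two situations in which the exponent $2$ of [14] is already optimal. The first is that $\theta<1$ and the intensities depend analytically on $\delta$. The second is that successive bins are independent. There we bound the third order interaction of a positively interacting triple from below, for any $n$ and any coupling strength.

The article is organized as follows. Sections 2 and 3 define the networks and the MaxEnt quantities. Section 4 relates both to silence probabilities. Section 5 proves the lower bounds, and Section 6 constructs networks that attain them. Section 7 treats the two special situations, and Section 8 concludes.

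## 2. The network model

Fix $n\ge3$ and $\theta>0$, and write $[n]=\{1,\dots,n\}$. A *history* $\omega$ is a locally finite set of spikes $(t,i)\in(-\infty,0)\times[n]$. For a measurable function $f$ of the history, put

$$
[f]=\sup_{t\ge0}\,e^{t/\theta}\sup\{|f(\omega)-f(\omega')|:\omega=\omega'\text{ on }[-t,0)\},\qquad \|f\|=\sup|f|+[f].
$$

Taking $t=0$ shows that $[f]$ bounds the oscillation of $f$. Also $\|fg\|\le\|f\|\,\|g\|$.

A *network* is a stationary point process without simultaneous spikes in which neuron $i$ has conditional intensity $h_i(\omega_t)$. Here $\omega_t$ is the history seen from time $t$.

For $A\subseteq[n]$, let $q_A(T)$ be the probability that no neuron of $A$ fires in $[0,T)$. With $\zeta=e^{-T}$, define

$$
g_A=\log\bigl(q_A/\zeta^{|A|}\bigr),\qquad \ell_S=\sum_{A\subseteq S}(-1)^{|S\setminus A|}g_A .\tag{2.1}
$$

For example, $\ell_{ij}=\log(q_{ij}/q_iq_j)$, which is positive exactly when neurons $i$ and $j$ are positively correlated. For $|S|\ge2$, the $\ell_S$ are the log-mean linear parameters of Roverato, Lupparelli and La Rocca [9].

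**Definition 2.1.** The class $\mathcal C(\theta,\delta,M)$ consists of all networks such that

* (A1) $\|h_i-1\|\le M\delta$ for every $i$;
* (A2) $\ell_{ij}(T)\ge\delta/M$ for all $i\ne j$ and $1\le T\le\delta^{-1/2}$.

No symmetry, linearity or pairwise form of the coupling is assumed. A simple member, for large $M$ and small $\delta$, is the excitatory network $h_i=1+\delta\sum_{j\ne i}e^{-\tau_j/\theta}$, where $\tau_j$ is the time since neuron $j$ last fired. For it, expansion to first order gives

$$
\ell_{ij}(T)=\frac{2\delta\theta}{1+\theta}\int_0^T(1-e^{-t/\theta})\,dt+O(\delta^2T^2),\qquad 1\le T\le\delta^{-1/2}.
$$

Throughout, $\delta$ is sufficiently small. Unless stated otherwise, the positive constants $c,C$ and those implicit in $O(\cdot)$ depend only on $n,\theta,M$.

## 3. The MaxEnt model

Let $\sigma_i=1$ if neuron $i$ fires in a bin of size $T$, and $\sigma_i=0$ otherwise. Write $\sigma_S=\prod_{i\in S}\sigma_i$. The distribution $P$ of $\sigma$ is strictly positive, and its interactions $J_S=J_S(T)$ are defined, as in [14], by

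$$
P(\sigma)\propto\exp\sum_{S\ne\emptyset}J_S\sigma_S .
$$

We also use the silence indicators $y_i=1-\sigma_i$. Let $\nu_\zeta$ be the law under which they are independent with mean $\zeta$, and let $E_\zeta$ be its expectation. There is a unique representation

$$
P\propto\nu_\zeta\,e^{H},\qquad H=\sum_{A\ne\emptyset}K_Ay_A .\tag{3.1}
$$

Expanding the products gives, for $|S|\ge2$,

$$
J_S=(-1)^{|S|}\sum_{A\supseteq S}K_A,\qquad K_S=(-1)^{|S|}\sum_{A\supseteq S}J_A .\tag{3.2}
$$

Let $P_1$ and $P_2$ be the first and second order MaxEnt models of $P$, and let $D_m=D(P\|P_m)$ be the Kullback–Leibler divergence. We use the following standard facts [1]. The model $P_m$ has the same moments as $P$ up to order $m$. It minimizes $D(P\|\cdot)$ among distributions with no interactions above order $m$. Finally, $D_1=D_2+D(P_2\|P_1)$.

The multi-information fraction is $f_I=1-D_2/D_1$, with $f_I=1$ if $D_1=0$. We measure a network by

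$$
\mathcal E=\sup_{T>0}\,\bigl(1-f_I(T)\bigr).
$$

Two elementary inequalities will be needed. If $Q\propto Pe^{-u}$ and $|u|\le C$, then

$$
D(P\|Q)=E_Pu+\log E_Pe^{-u}\le E_P(e^{-u}-1+u)\le C'E_Pu^2 .\tag{3.3}
$$

The divergence dominates the squared Hellinger distance, so for every event $B$,

$$
D(P\|Q)\ge\Bigl(\sqrt{P(B)}-\sqrt{Q(B)}\Bigr)^2\ge c\,P(B)\min\Bigl\{1,\log^2\frac{P(B)}{Q(B)}\Bigr\}.\tag{3.4}
$$

## 4. Silence probabilities and interactions

### 4.1. The constraint imposed by the dynamics

Write $\Delta u(T)=u(T+1)-u(T)$. The following estimate uses a transfer operator, in the manner of Ruelle [10].

**Lemma 4.1.** *If $\kappa=\max_i\|h_i-1\|$ is small enough, then for all $A$ and all integers $m\ge0$,*

$$
|\Delta g_A(m)|\le C\kappa,\qquad|\Delta^2g_A(m)|\le C\kappa\,(e^{-1/\theta}+C\kappa)^m .
$$

*Proof.* Let $\xi$ consist of independent unit rate Poisson spike trains on $[0,1)$ for the neurons outside $A$. Let $(\omega\xi)_t$ be the concatenation of $\omega$ and $\xi$, seen from time $t$. Define

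$$
\Lambda(\omega,\xi)=\prod_{(t,i)\in\xi}h_i((\omega\xi)_t)\,\exp\Bigl(-\int_0^1\sum_{i=1}^n\bigl(h_i((\omega\xi)_t)-1\bigr)dt\Bigr),
$$

and $Uf(\omega)=E[\Lambda(\omega,\xi)f((\omega\xi)_1)]$.

By the likelihood formula for point processes [5], the conditional law of the spikes in $[0,1)$, given $\omega$, has density $\Lambda$ with respect to $n$ unit rate Poisson trains. Under the latter, $A$ is silent with probability $e^{-|A|}$. Therefore

$$
e^{g_A(m)}=\mu(U^m1),
$$

where $\mu$ is the stationary law of the history. We use only that $\mu$ is linear, $\mu(1)=1$ and $|\mu(f)|\le C\|f\|$. These properties imply $\|f-\mu(f)\|\le C[f]$.

Let $U^0$ be the operator obtained by replacing $\Lambda$ with $1$, and put $\rho=e^{-1/\theta}$. Then $U^01=1$ and $\|U^0f\|\le\|f\|$. Moreover $[U^0f]\le\rho[f]$, because appending the same $\xi$ to two histories lengthens their agreement by one time unit.

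For fixed $\xi$, the product inequality for the norm gives $\|\Lambda(\cdot,\xi)-1\|\le(1+\kappa)^{|\xi|}e^{n\kappa}-1$. Averaging over $\xi$,

$$
\|(U-U^0)f\|\le(e^{2n\kappa}-1)\|f\| .
$$

Consequently, if $\mu(\phi)=1$ and $[\phi]\le1$, then

$$
|\mu(U\phi)-1|\le C([\phi]+\kappa),\qquad[U\phi]\le\rho[\phi]+C_1\kappa .
$$

Set $\phi_0=1$, $\lambda_m=\mu(U\phi_m)$ and $\phi_{m+1}=U\phi_m/\lambda_m$. For small $\kappa$, induction gives $[\phi_m]\le2C_1\kappa/(1-\rho)$ and $|\lambda_m-1|\le C\kappa$. Since $\Delta g_A(m)=\log\lambda_m$, the first bound follows.

Let $d_m=\phi_{m+1}-\phi_m$. Then $\mu(d_m)=0$, so $\|d_m\|\le C[d_m]$. We have

$$
\lambda_{m+1}-\lambda_m=\mu(Ud_m),\qquad d_{m+1}=\frac{Ud_m-\mu(Ud_m)\,\phi_{m+1}}{\lambda_{m+1}} .
$$

Hence $[d_{m+1}]\le(\rho+C\kappa)[d_m]$ and $|\lambda_{m+1}-\lambda_m|\le C[d_m]$. As $[d_0]\le C\kappa$, the second bound follows. ∎

Since $g_A(0)=0$, a network satisfying (A1) obeys, for integers $0\le T\le1/\delta$,

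$$
q_A(T)\asymp e^{-|A|T},\qquad|\ell_S(T)|\le C\delta T,\qquad|\Delta^2\ell_S(T)|\le C\delta e^{-T/\theta}.\tag{4.1}
$$

### 4.2. The constraint imposed by the interactions

We now consider a single distribution of the form (3.1). Let $F_A=\log E_\zeta[e^H\mid y_A=1]$, where conditioning means setting $y_i=1$ for $i\in A$. Then $g_A=F_A-F_\emptyset$, so for $S\neq\emptyset$,

$$
\ell_S=\sum_{A\subseteq S}(-1)^{|S\setminus A|}F_A .\tag{4.2}
$$

The next lemma is a linked cluster expansion. For $|S|=3$, its last formula is a lattice version of the first correction to the Kirkwood superposition approximation; see Salpeter [11].

**Lemma 4.2.** *Substitute $K_A=\varepsilon^{|A|-1}X_A$. There are functions $G_S(\zeta,\varepsilon,X)$, real analytic for $\zeta\in[0,1]$ and all real $\varepsilon,X$, such that*

$$
\ell_S=\varepsilon^{|S|-1}\bigl(X_S+\zeta\,G_S(\zeta,\varepsilon,X)\bigr).\tag{4.3}
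$$

*If $|S|\ge2$ and $X_A=0$ for all $|A|\ge3$, then*

$$
G_S(0,0,X)=-\sum_{i\in S}e^{X_i}\prod_{j\in S\setminus\{i\}}X_{ij}.\tag{4.4}
$$

*Proof.* Each $e^{F_A}$ is entire in $(\zeta,K)$ and positive for $\zeta\in[0,1]$ and real $K$. Thus $\ell_S$ is analytic there.

Expand $\ell_S$ in the variables $K_A$ with $|A|\ge2$. The sets that occur in a given monomial form a hypergraph on $[n]$. The coefficient of that monomial is unchanged if all the other expansion variables are set to zero. After doing so, $F_A$ is a sum of functions of the intersections of $A$ with the components of the hypergraph. If $S$ meets two components, the alternating sum (4.2) vanishes. If $S$ lies in one component, the edges satisfy $\sum(|A|-1)\ge|S|-1$. Hence $\ell_S$ is divisible by $\varepsilon^{|S|-1}$.

At $\zeta=0$ we have $F_A=\sum_{\emptyset\ne B\subseteq A}K_B$, and so $\ell_S=K_S$. This proves Equation (4.3).

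For pairwise $H$,

$$
\partial_\zeta F_A\big|_{\zeta=0}=\sum_{i\notin A}\Bigl(e^{K_i+\sum_{j\in A}K_{ij}}-1\Bigr).
$$

For $|S|\ge2$, its alternating sum over $A\subseteq S$ is

$$
-\sum_{i\in S}e^{K_i}\prod_{j\in S\setminus\{i\}}(e^{K_{ij}}-1)+\sum_{i\notin S}e^{K_i}\prod_{j\in S}(e^{K_{ij}}-1).
$$

Dividing by $\varepsilon^{|S|-1}$ and letting $\varepsilon\to0$ gives Equation (4.4). ∎

The leading correction can be expressed through the first two moments alone. Define

$$
R_S=\sum_{i\in S}q_i\prod_{j\in S\setminus\{i\}}\ell_{ij}.
$$

**Lemma 4.3.** *There are $\zeta_0,C>0$, depending only on $n$, with the following property. Let $0<\zeta\le\zeta_0$, $0<\varepsilon\le1$ and $0\le\eta\le1$. Suppose that a positive distribution satisfies $|\ell_i|\le1$, $|\ell_{ij}|\le\varepsilon$, and $|K_A|\le\eta\varepsilon^{|A|-1}$ for all $|A|\ge3$. Then $|K_{ij}|\le2\varepsilon$, and for $|S|\ge3$,*

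$$
|\ell_S+R_S-K_S|\le C\zeta\varepsilon^{|S|-1}(\zeta+\varepsilon+\eta).\tag{4.5}
$$

*Proof.* Hold the $X_A$ with $|A|\ge3$ and the numbers $\ell_B$ with $|B|\le2$ at their given values. For small $\zeta_0$, the map

$$
(X_B)_{|B|\le2}\longmapsto\bigl(\varepsilon^{1-|B|}\ell_B-\zeta G_B(\zeta,\varepsilon,X)\bigr)_{|B|\le2}
$$

sends the cube $\max|X_B|\le2$ into itself. By Brouwer's theorem it has a fixed point.

This point defines a distribution $P'$ with the same $q_i$, $q_{ij}$ and the same $K_A$, $|A|\ge3$, as the given distribution $P$. Therefore

$$
D(P\|P')+D(P'\|P)=\sum_A(K_A-K'_A)(q_A-q'_A)=0,
$$

and $P'=P$. It follows that $|X_B|\le2$ and $X_B=\varepsilon^{1-|B|}\ell_B+O(\zeta)$ for $|B|\le2$.

Since $G_S$ is Lipschitz on compact sets, Equation (4.4) gives

$$
G_S=-\sum_{i\in S}e^{\ell_i}\prod_{j\in S\setminus\{i\}}\frac{\ell_{ij}}{\varepsilon}+O(\zeta+\varepsilon+\eta).
$$

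Insert this in Equation (4.3) and use $\zeta e^{\ell_i}=q_i$. ∎

## 5. Lower bounds for networks with short memory

In this section $0<\theta<1$, and the network is any member of $\mathcal C(\theta,\delta,M)$. For $k\ge2$, put

$$
T_k=\frac{(k-2)\,\theta}{1-\theta}\log\frac1\delta,\qquad\alpha_k=1+\frac{k-2}{1-\theta}.
$$

The bin size $T_k$ is where the two constraints of Section 4 cross:

$$
\delta^{k-1}e^{-T_k}=\delta e^{-T_k/\theta}=\delta^{\alpha_k}.\tag{5.1}
$$

Write $I_T=\{T,T+1,T+2\}$. Every function $u$ satisfies $\max_{I_T}|u|\ge|\Delta^2u(T)|/4$.

**Lemma 5.1.** *There is a constant $T_*$ such that the following holds for all integers $T$ with $T_*\le T\le\log^2(1/\delta)$. For $t\in I_T$ we have $0<\ell_{ij}(t)\le2\ell_{ij}(T)$. For $|S|=k\ge3$,*

$$
\Delta^2R_S(T)\ge\tfrac14R_S(T),\qquad R_S(T)\ge c\,\delta^{k-1}e^{-T}.\tag{5.2}
$$

*Proof.* By $\ell_{ij}(0)=0$ and Equation (4.1),

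$$
T\,\Delta\ell_{ij}(T)-\ell_{ij}(T)=\sum_{m=0}^{T-1}(m+1)\,\Delta^2\ell_{ij}(m)=O(\delta).
$$

With (A2), this gives $\ell_{ij}(T+1)=\ell_{ij}(T)(1+O(1/T))$. Lemma 4.1 gives $q_i(T+1)=e^{-1}q_i(T)(1+O(\delta))$. The same relations hold with $T+1$ in place of $T$.

All terms of $R_S$ are positive, and $\delta\le1/T$. Hence

$$
\Delta^2R_S(T)=\bigl((1-e^{-1})^2+O(1/T)\bigr)R_S(T).
$$

Since $(1-e^{-1})^2>1/4$, the first two assertions hold for large $T_*$. The last follows from (A2) and Equation (4.1). ∎

Equations (4.1), (5.1) and (5.2) allow us to fix a constant $L$ so large that, for $|S|=k\ge3$, $T=\lceil T_k+L\rceil$ and every $A$,

$$
|\Delta^2\ell_A(T)|\le Ce^{-L(1-\theta)/\theta}\,\delta^{k-1}e^{-T}\le2^{-n-3}R_S(T).\tag{5.3}
$$

### 5.1. Analysis of interactions

The hypothesis of the next theorem says that the network improves on the hierarchy of [14] at every order.

**Theorem 5.1.** *Let $0<\theta<1$ and $a>0$, and let $\delta$ be small in terms of $n,\theta,M,a$. Suppose that a network in $\mathcal C(\theta,\delta,M)$ satisfies $\sup_T|J_A(T)|\le\delta^{|A|-1+a}$ for all $|A|\ge3$. Then every set $S$ of $k\ge3$ neurons satisfies*

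$$
\sup_T|J_S(T)|\ge c\,\delta^{1+(k-2)/(1-\theta)} .
$$

*Proof.* Let $T=\lceil T_k+L\rceil$ and $\Sigma=\sum_{A\supseteq S}\ell_A$. By Equations (3.2) and (4.1), Lemma 4.3 applies at each $t\in I_T$ with $\varepsilon=C\delta T\ge\delta$ and $\eta=2^n\delta^a$.

Sum Equation (4.5) over $A\supseteq S$, and note that $R_A=O(e^{-T}\varepsilon^k)$ when $A\supsetneq S$. We obtain

$$
(-1)^kJ_S(t)=\Sigma(t)+R_S(t)+O\bigl(e^{-T}\varepsilon^{k-1}(e^{-T}+\varepsilon+\eta)\bigr).
$$

Here $T=O(\log(1/\delta))$, while $e^{-T}+\varepsilon+\eta$ is bounded by a positive power of $\delta$. The error is therefore $o(R_S(T))$.

By Equations (5.2) and (5.3), $\Delta^2(\Sigma+R_S)(T)\ge R_S(T)/8$. Thus $|\Sigma(t)+R_S(t)|\ge R_S(T)/32$ for some $t\in I_T$. At this bin size, $|J_S(t)|\ge R_S(T)/64\ge c\,\delta^{\alpha_k}$. ∎

### 5.2. Analysis of the multi-information fraction

The bound on $f_I$ needs no hypothesis on the interactions, because we apply Lemma 4.3 to the fitted model $P_2$.

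**Lemma 5.2.** *After enlarging $T_*$, let $T$ be an integer with $T_*\le T\le\log^2(1/\delta)$. Suppose that every triple $S$ satisfies*

$$
|\Delta^2(\ell_S+R_S)(T)|\ge R_S(T)/8 .\tag{5.4}
$$

*Then $1-f_I(t)\ge c\,\delta^2e^{-3T}$ for some $t\in I_T$.*

*Proof.* Let $\varepsilon=2\max_{i\ne j}\ell_{ij}(T)$, so that $\varepsilon\le C\delta T$. Choose a triple $S$ containing a maximizing pair. By (A2),

$$
R_S(T)\ge c\,e^{-T}\varepsilon\delta .
$$

By Equation (5.4), there is $t\in I_T$ with $|\ell_S(t)+R_S(t)|\ge R_S(T)/32$. We work at this bin size and mark the quantities of $P_2$ with a tilde.

The model $P_2$ shares $q_i$ and $q_{ij}$ with $P$, so $\tilde R_S=R_S(t)$. Lemma 4.3, with $\eta=0$, gives

$$
|\tilde\ell_S+R_S(t)|\le Ce^{-T}\varepsilon^2(e^{-T}+\varepsilon)\le CT(e^{-T}+\delta T)\,R_S(T)\le R_S(T)/64,
$$

provided $T_*$ is large and $\delta$ is small. Hence

$$
|\log(q_S/\tilde q_S)|=|\ell_S(t)-\tilde\ell_S|\ge R_S(T)/64 .
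$$

Applying Equation (3.4) to the event that $S$ is silent yields

$$
D_2\ge c\,e^{-5T}\varepsilon^2\delta^2 .
$$

Next, $P_1$ minimizes $D(P_2\|\cdot)$ among product distributions. Apply Equation (3.3) to $P_2$ with $u=\sum_{i<j}\tilde K_{ij}y_iy_j$. Since $|\tilde K_{ij}|\le2\varepsilon$,

$$
D(P_2\|P_1)\le C\varepsilon^2\sum_{i<j}q_{ij}\le Ce^{-2T}\varepsilon^2 .
$$

The claim follows from $1-f_I=D_2/(D_2+D(P_2\|P_1))$. ∎

**Theorem 5.2.** *Let $0<\theta<1$ and let $\delta$ be small. For every network in $\mathcal C(\theta,\delta,M)$, there is a bin size $t=T_3+O(1)$ at which*

$$
1-f_I(t)\ge c\,\delta^{(2+\theta)/(1-\theta)} .
$$

*Proof.* For $T=\lceil T_3+L\rceil$, Equations (5.2) and (5.3) imply Equation (5.4). Apply Lemma 5.2 and note that $\delta^2e^{-3T_3}=\delta^{(2+\theta)/(1-\theta)}$. ∎

## 6. A dynamical state attaining the bounds

### 6.1. From distributions to dynamics

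We construct networks whose intensities depend only on the ages $\tau_1,\dots,\tau_n$, that is, on the times since the neurons last fired. The joint density of the ages will be a perturbed product of the Farlie–Gumbel–Morgenstern type [6]. It is a continuous counterpart of the Sarmanov–Lancaster expansion used in [8, 14].

Suppose that for each $T>0$ we are given a positive distribution with $q_i(T)=\zeta=e^{-T}$. Put $\psi(T)=1-e^{-T/\theta}$ and

$$
N_S(T)=E\prod_{i\in S}\Bigl(\frac{y_i}{\zeta}-1\Bigr)=\sum_{A\subseteq S}(-1)^{|S\setminus A|}e^{g_A(T)},\qquad b_S=\frac{N_S}{\psi^{|S|}} .\tag{6.1}
$$

**Lemma 6.1.** *Suppose that each $b_S$ with $|S|\ge2$ extends to a $C^3$ function on $[0,\infty)$, with*

$$
|b_S|\le\kappa,\qquad|b_S^{(r)}(T)|\le\kappa e^{-T/\theta}\quad(r=1,2,3).\tag{6.2}
$$

*If $\kappa$ is small, then one network has the given distribution at every bin size $T>0$. It satisfies $\|h_i-1\|\le C\kappa$, with $C=C(n,\theta)$.*

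*Proof.* Write $\mathcal Du=u-u'$. If $u$ and $u'$ are bounded, then $\int_T^\infty e^{-t}\mathcal Du(t)\,dt=e^{-T}u(T)$. On $[0,\infty)^n$, define

$$
W(\tau)=1+\sum_{|S|\ge2}\mathcal D(\psi b_S)(\tau_{\min S})\prod_{j\in S\setminus\{\min S\}}\mathcal D\psi(\tau_j),\qquad\pi(\tau)=e^{-\sum_i\tau_i}\,W(\tau).
$$

Equation (6.2) gives $|W-1|\le C\kappa$ and $|\partial_jW|+|\partial_j\partial_iW|\le C\kappa e^{-\tau_j/\theta}$.

Integrate $\pi$ over the set $\{\tau_i>T\text{ for }i\in A\}$. Terms with $S\not\subseteq A$ vanish because $\psi(0)=0$. Since $N_\emptyset=1$ and $N_i=0$, the integral equals

$$
e^{-|A|T}\sum_{S\subseteq A}N_S(T)=q_A(T).\tag{6.3}
$$

In particular, $\pi$ is a probability density.

Now set

$$
h_i=-\partial_i\log\pi=1-\partial_iW/W .
$$

Then $|h_i-1|\le C\kappa$ and $|\partial_jh_i|\le C\kappa e^{-\tau_j/\theta}$, so $h_i$ extends continuously to infinite ages. If two histories agree on $[-t,0)$, each age is either the same in both or exceeds $t$ in both. Hence $\|h_i-1\|\le C\kappa$.

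The ages form a Markov process with generator

$$
\mathcal Lf=\sum_i\bigl(\partial_if+h_i\,(f|_{\tau_i=0}-f)\bigr).
$$

This is a bounded perturbation of the generator of translation. Functions that are bounded and uniformly continuous together with their first derivatives therefore form a core. Since $h_i\pi=-\partial_i\pi$, integration by parts gives

$$
\int_0^\infty\partial_if\;\pi\,d\tau_i=\int_0^\infty\bigl(f-f|_{\tau_i=0}\bigr)h_i\pi\,d\tau_i .
$$

Thus $\int\mathcal Lf\,\pi=0$, and $\pi$ is invariant.

Take the stationary process with marginal $\pi$. Neuron $i$ is silent in $[-T,0)$ exactly when $\tau_i>T$. Equation (6.3) therefore identifies all silence probabilities, and these determine the distribution. ∎

### 6.2. The optimal state

For bins shorter than about $T_k$, we make the $k$th order interactions vanish. For longer bins the dynamics cannot sustain this, and we make $\ell_S$ vanish instead.

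**Theorem 6.1.** *For every $\theta>0$ there is $M_0(n,\theta)$ such that the following holds for $M\ge M_0$ and small $\delta$.*

*(i) If $\theta<1$, some network in $\mathcal C(\theta,\delta,M)$ satisfies $\delta/2\le J_{ij}(T)\le2\delta$ for all $T$, and*

$$
\sup_T|J_S(T)|\le C\delta^{1+(|S|-2)/(1-\theta)}\quad(|S|\ge3),\qquad\mathcal E\le C\delta^{(2+\theta)/(1-\theta)} .
$$

*This network is exactly pairwise for all $T\le T_3$.*

*(ii) If $\theta\ge1$, some network in $\mathcal C(\theta,\delta,M)$ has $J_{ij}(T)=\delta$ for all pairs and $J_S(T)=0$ for all $|S|\ge3$, at every $T>0$.*

*Proof.* Use Lemma 4.2 with $\varepsilon=\delta$. Let $x_S=1$ if $|S|=2$, and $x_S=0$ otherwise. Given parameters $\zeta\in[0,1]$ and $w=(w_2,\dots,w_n)$, consider the following equations for $X$:

$$
\log\frac{E_\zeta[e^H\mid y_i=1]}{E_\zeta[e^H\mid y_i=0]}=0\quad(i\in[n]),\qquad X_S+w_{|S|}\,G_S(\zeta,\delta,X)=x_S\quad(|S|\ge2).\tag{6.4}
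$$

The first group ensures that $q_i=\zeta$, that is, $\ell_i=0$.

At $\delta=0$ and $w=0$, the left sides are exactly $X_i$ and $X_S$, for every $\zeta$. The implicit function theorem and the compactness of $[0,1]$ give $r_0>0$ and an analytic solution $X(\zeta,w,\delta)$ on the compact set $\zeta\in[0,1]$, $\max_k|w_k|\le r_0$, $|\delta|\le r_0$. On this set $X$ and $G_S$ have bounded derivatives of each order.

Let $\nabla_if=f|_{y_i=1}-f|_{y_i=0}$ and $\nabla_S=\prod_{i\in S}\nabla_i$. The identity $E_\zeta[(y_i-\zeta)f]=\zeta(1-\zeta)E_\zeta[\nabla_if]$ gives

$$
N_S=(1-\zeta)^{|S|}B_S,\qquad B_S=E_\zeta[\nabla_Se^H]/E_\zeta[e^H].\tag{6.5}
$$

When $w=0$, the function $B_S$ is analytic in $(\zeta,\delta)$ and vanishes at $\delta=0$, where $H=0$. In this case $B_{ij}=\delta+O(\delta^2)$, and so

$$
\ell_{ij}=\log(1+N_{ij})\ge\delta/3\qquad\text{if }w=0\text{ and }T\ge1 .\tag{6.6}
$$

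*Proof of (ii).* The class grows with $\theta$, so we may assume $\theta=1$. Take $w=0$ and $\zeta=e^{-T}$. Then $K_{ij}=\delta$ and all higher $K_S$ vanish, which gives the stated interactions.

Here $\psi=1-\zeta$, so $b_S=B_S$. Since $d/dT=-\zeta\,\partial_\zeta$, Equation (6.2) holds with $\kappa=C\delta$. Lemma 6.1 provides a network satisfying (A1), and Equation (6.6) gives (A2).

*Proof of (i).* Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Fix $L_0\ge1$ with $e^{-L_0}\le r_0$ and $e^{-L_0}\sup|G_{ij}|\le1/4$, the supremum being over the solutions above. Take

$$
\zeta=e^{-T},\qquad\chi_k=\chi(T-T_k-L_0),\qquad w_k=\chi_ke^{-T}.
$$

For $|S|=k\ge2$, Equations (4.3) and (6.4) give

$$
K_S=\delta^{k-1}\bigl(x_S-\chi_ke^{-T}G_S\bigr),\qquad\ell_S=\delta^{k-1}\bigl(x_S+(1-\chi_k)e^{-T}G_S\bigr).\tag{6.7}
$$

We first check Equation (6.2). The first three derivatives of $\ell_S$ in $T$ vanish for $T\ge T_k+L_0+1$. For smaller $T$ they are $O(\delta^{k-1}e^{-T})$, which is $O(\delta e^{-T/\theta})$ by Equation (5.1). Also $\ell_S=O(\delta)$.

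Since $g_A=\sum_{S\subseteq A}\ell_S$, Equation (6.1) transfers these bounds to $N_S$, and then to $b_S$ on $[1,\infty)$. On $[0,1]$ we have $w=0$ and

$$
b_S=\Bigl(\frac{1-e^{-T}}{\psi(T)}\Bigr)^{|S|}B_S .
$$

The first factor is smooth on $[0,1]$, and $B_S$ is $O(\delta)$ together with its derivatives. Thus Equation (6.2) holds with $\kappa=C\delta$, and Lemma 6.1 provides a network satisfying (A1).

Condition (A2) follows from Equation (6.6) for $1\le T\le L_0$, and from Equation (6.7) for $T\ge L_0$. In fact $\ell_{ij}\ge\delta/3$ for all $T\ge1$. All constants so far depend only on $n$ and $\theta$, which determines $M_0$.

For $k\ge3$, Equation (6.7) shows that

$$
|K_S|\le C\delta^{k-1}e^{-T}\,\mathbf 1\{T>T_k\}\le C\delta^{\alpha_k}.
$$

It also shows that $|K_{ij}-\delta|\le\delta/4$. Since $\alpha_k$ and $T_k$ increase with $k$, Equation (3.2) gives the assertions about the interactions, including exactness of the pairwise model for $T\le T_3$.

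Finally, let $T>T_3$. Equation (3.3), with $u=\sum_{|S|\ge3}K_Sy_S$, gives

$$
D_2\le C\sum_{|S|\ge3}K_S^2\,q_S\le C\delta^4e^{-5T}.
$$

Equation (3.4), applied to $P$, $P_1$ and the event $y_1=y_2=1$, gives $D_1\ge c\,\delta^2e^{-2T}$. Hence $1-f_I\le C\delta^2e^{-3T_3}=C\delta^{(2+\theta)/(1-\theta)}$. ∎

Theorems 5.2 and 6.1 prove Equation (1.1) over $\mathcal C(\theta,\delta,M)$ for every fixed $M\ge M_0$. For $\theta<1$, they also show that the longest range $(0,T]$ of exactly pairwise bin sizes has $T=T_3+O(1)$. The network in (i) meets the hypothesis of Theorem 5.1 for any $a<\theta/(1-\theta)$, so that theorem is sharp at all orders simultaneously.

**Remark 6.1.** The lower bounds require the correlations to persist in long bins. To see this, take $w=0$ and replace $\delta$ by $\delta(1-\chi(T-1))$ in the construction. Then $b_S=0$ for $T\ge2$, and Lemma 6.1 applies for every $\theta>0$. The resulting network is pairwise at all bin sizes, but its neurons appear independent in bins of size at least $2$.

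## 7. Discussions

### 7.1. Analytic dependence on the coupling

The cutoffs in Theorem 6.1(i) move as $\delta$ decreases. We now show that some such tuning is necessary.

Call a family of networks *analytic* if $h_i=1+\sum_{r\ge1}\delta^ru_{i,r}$, with fixed real functionals satisfying $\|u_{i,r}\|\le B^r$ for some $B$. An example is $h_i=\Phi(\delta u_i)$, where $\Phi$ is an analytic gain function with $\Phi(0)=1$ and $\|u_i\|<\infty$.

**Theorem 7.1.** *Let $0<\theta<1$, and let an analytic family belong to $\mathcal C(\theta,\delta,M)$ for all small $\delta$. There are an integer $T$ and $c>0$, depending only on $n,\theta,M,B$, such that*

$$
\liminf_{\delta\to0}\ \delta^{-2}\max_{t\in I_T}\bigl(1-f_I(t)\bigr)\ge c .
$$

*Proof.* Allow $\delta$ to be complex with $|\delta|\le s_0$, where $s_0$ is small. Let $U_\emptyset$ be the operator of Lemma 4.1 for $A=\emptyset$. The identity $U_\emptyset1=1$ holds for real $\delta$, and hence for complex $\delta$. Subtracting a constant from $f$, we obtain

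$$
[U_\emptyset f]\le(e^{-1/\theta}+Cs_0)[f],\qquad\|U_\emptyset f-f\|\le C[f].
$$

Thus $U_\emptyset^mf$ converges geometrically to a constant $\mu_\delta(f)$. This functional is holomorphic in $\delta$, and it satisfies $\mu_\delta(1)=1$ and $|\mu_\delta(f)|\le C\|f\|$. For real $\delta>0$ it equals the stationary expectation, because $\mu(U_\emptyset f)=\mu(f)$.

The proof of Lemma 4.1 used no other property of $\mu$. Hence $\Delta^2\ell_S(T)$ is holomorphic in $\delta$, vanishes at $\delta=0$, and is bounded by $C\rho_1^T$ with $\rho_1=e^{-1/\theta}+Cs_0$. Choose $s_0$ so that $\rho_1<e^{-1}$. Cauchy's estimate gives numbers $\beta_S(T)$ such that

$$
|\Delta^2\ell_S(T)-\beta_S(T)\,\delta|\le C\delta^2\rho_1^T\qquad(0<\delta\le s_0/2).
$$

By Equation (5.2), we can fix $T\ge T_*$ so that the right side is at most $R_S(T)/8$ for all triples $S$ and all small $\delta$.

If $\beta_S(T)=0$, Equation (5.4) follows from Equation (5.2). If $\beta_S(T)\ne0$, it holds for small $\delta$ because $R_S=O(\delta^2)$ on $I_T$. Lemma 5.2 completes the proof. ∎

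### 7.2. Independent bins

If successive bins are independent, neither weak coupling nor Definition 2.1 is needed. In this subsection the unit of time is arbitrary.

We use the quantities of [14] at bin size $1$. Let $p_i$ be the probability that neuron $i$ fires, given that all others are silent. Let $p_1+\delta_j$ be the probability that neuron $1$ fires, given that among the others only $j$ fires.

**Theorem 7.2.** *Let $n\ge3$. Suppose that the patterns in successive unit bins are independent, with a common strictly positive distribution. Assume $J_{12}(1)>0$, $J_{13}(1)>0$ and $J_{23}(1)\ge0$. Then $J_{123}(t)=0$ for at most one integer bin size $t\ge1$, and*

$$
\bigl|e^{J_{123}(1)}-1\bigr|+\bigl|e^{J_{123}(2)}-1\bigr|\ \ge\ \tfrac12\,p_1p_2^2p_3^2\,\delta_2\delta_3 .
$$

*Proof.* For $B\subseteq\{1,2,3\}$, let $Z_B(t)=q_{[n]\setminus B}(t)/q_{[n]}(t)$. Independence gives $Z_B(t)=Z_B(1)^t$. We may therefore write $\log Z_B(t)=t\sum_{\emptyset\ne A\subseteq B}a_A$, with constants $a_A$ and $a_i>0$.

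Put $p_i(t)=1-e^{-a_it}$, so that $p_i(1)=p_i$. The definition of the interactions gives

$$
Z_B\prod_{i\in B}e^{-a_it}=E\exp\sum_{A\subseteq B,\ |A|\ge2}J_A(t)\,\sigma_A,\tag{7.1}
$$

where, under $E$, the $\sigma_i$ are independent with means $p_i(t)$.

For pairs, this reads $f_{ij}:=e^{a_{ij}t}-1=p_i(t)p_j(t)(e^{J_{ij}(t)}-1)$. Hence $a_{12},a_{13}>0$ and $a_{23}\ge0$. For the triple, let $\Pi=p_1(t)p_2(t)p_3(t)$ and $\{i,j,k\}=\{1,2,3\}$. The right side of Equation (7.1) is

$$
1+\sum_{i<j}f_{ij}+\sum_i\frac{f_{ij}f_{ik}}{p_i(t)}+\frac{f_{12}f_{13}f_{23}}{\Pi}+\Pi\,e^{J_{12}+J_{13}+J_{23}}(e^{J_{123}}-1).
$$

Set $v_i=1/(e^{a_it}-1)$ and $r_{ij}=1-e^{-a_{ij}t}$. Subtract $\prod_{i<j}(1+f_{ij})$ from both sides of Equation (7.1), and divide by it. This gives

$$
\Theta(t)\,(e^{J_{123}(t)}-1)=e^{a_{123}t}-1-\sum_iv_ir_{ij}r_{ik}-r_{12}r_{13}r_{23}\Bigl(\sum_{i<j}v_iv_j+v_1v_2v_3\Bigr),\tag{7.2}
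$$

where $\Theta=\Pi\prod_{i<j}e^{J_{ij}}/(1+f_{ij})$. Since $1+f_{ij}\ge p_i(t)p_j(t)e^{J_{ij}}$, we have $0<\Theta(t)\le1/(p_1p_2p_3)$ for $t\ge1$.

Let $\Psi(t)$ be the right side of Equation (7.2) divided by $t$. The function $(e^{a_{123}t}-1)/t$ is nondecreasing. The positive functions $v_i$ and $tv_i$ are strictly decreasing, and $r_{ij}/t$ is nonnegative and nonincreasing. After division by $t$, each subtracted term is a product of such functions, and $v_1r_{12}r_{13}/t$ decreases strictly. Thus $\Psi$ is strictly increasing, which proves the first assertion.

Keeping only that term, and using $r_{1j}(2)\le2r_{1j}(1)$, we obtain

$$
\Psi(2)-\Psi(1)\ge r_{12}(1)r_{13}(1)\bigl(v_1(1)-2v_1(2)\bigr)=r_{12}(1)r_{13}(1)\,\frac{1-p_1}{2-p_1}.
$$

With $u=e^{J_{1j}(1)}-1$, we have $\delta_j=p_1(1-p_1)u/(1+p_1u)$, and so

$$
r_{1j}(1)=\frac{p_1p_ju}{1+p_1p_ju}\ge\frac{p_j\delta_j}{1-p_1}.
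$$

Hence $\Psi(2)-\Psi(1)\ge\frac12p_2p_3\delta_2\delta_3$. Equation (7.2) and the bound on $\Theta$ finish the proof. ∎

## 8. Conclusion

For weakly coupled, nearly Poisson neurons of equal rate with persistent positive correlations, the room for improving the results of [14] across all bin sizes is set by the memory time. When the memory is shorter than the mean interspike interval, the hierarchy ratio can be lowered from $\delta$ to $\delta^{1/(1-\theta)}$, and the missed fraction of multi-information from $\delta^2$ to $\delta^{(2+\theta)/(1-\theta)}$. Both rates are optimal, and analytic families cannot improve on $\delta^2$. When the memory reaches the mean interspike interval, the pairwise model can be exact at every bin size.

Apart from Theorem 7.2, our constants depend on $n$. The obstruction in Theorems 5.1 and 5.2 lies at bins longer than the mean interspike interval, as Theorem 6.1 shows it must. We have not shown that Hodgkin–Huxley networks satisfy our assumptions.
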